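# A Short Proof of Near Bayes-Optimal Behavior for the Prior-Free Exploration Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the guarantee of Kawaguchi and Sato for their Bayesian reinforcement learning algorithm PFEE: with a non-misleading prior, it is $13\epsilon$-close to Bayes-optimal in polynomial time with probability $1-2\delta$. We give a short proof with the same parameters, accuracy and confidence. It rests on a multinomial tail bound and one comparison inequality. The original statement leaves open how the environment is related to the prior. We show that it is false for an arbitrary fixed environment. We prove it when the environment is drawn from the prior, or from any distribution with density at most $e^{|S||A|/(2\delta)}$ with respect to the prior.

## 1 Introduction

A Bayes-optimal agent balances exploration against exploitation by planning over its own future beliefs. Such planning is rarely feasible, and a cheap substitute is to plan with the current belief and add a reward bonus. Kolter and Ng [2009] analyzed this substitute for independent Dirichlet priors. Kawaguchi and Sato [2013] proposed Prior Free Exploration Encouragement (PFEE), and their Theorem 1 extends the guarantee to all priors that they call non-misleading.

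The only earlier argument we know for that theorem is the original one. It uses four lemmas on the running means and variances of past estimates, a chain of three auxiliary value functions for optimism, and a fourth such function for accuracy. It also imports steps from [Kolter and Ng, 2009] and [Sorg et al., 2010].

In this paper, we replace all of this with two facts. First, the environment, the agent's mean model and most models in its belief lie within relative entropy $O(1/n)$ of the data. Second, one elementary inequality compares any two such models, and it gives both optimism and accuracy. The variances of past estimates are used only once, to bound the final bonus.

We also make one necessary correction: some link between the environment and the prior must be assumed (Proposition 1). As in [Sorg et al., 2010], our probability includes the draw of the environment, and we allow the prior to be misspecified by an exponential factor.

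## 2 Method

Consider an MDP with finite state set $S$, finite action set $A$, rewards in $[0,1]$ and discount factor $\gamma<1$. We write $x=(s,a)$ for a state-action pair, $N=|S||A|$ and $h=1/(1-\gamma)$.

### 2.1 Bayesian Reinforcement Learning

A belief $b$ is a distribution over MDPs, with mean reward $R(b,s,a)$ and mean transition probability $P(s'\mid b,s,a)$. The Bayes-optimal value [Duff, 2002] satisfies

$$V^*(b,s)=\max_a\big\{R(b,s,a)+\gamma\,\mathbb E[V^*(b',s')\mid b,s,a]\big\},\tag{1}$$

where $b'$ is the updated belief. The Bayesian value of a policy is its ordinary value averaged over $b$, and $V^*$ is the largest such value.

We write $V^{\mathcal A}(b,s)$ for the Bayesian value of PFEE. This may mean either its current greedy policy or its whole future behavior. The proof covers both.

### 2.2 Exploitation plus Exploration Bonus

An agent with bonus $B$ acts greedily, with a fixed rule for ties, with respect to

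$$\tilde V(s)=\max_a\Big\{R(b,s,a)+B(s,a)+\gamma\sum_{s'}P(s'\mid b,s,a)\tilde V(s')\Big\}.\tag{2}$$

Such agents are usually analyzed through optimism, accuracy on known pairs, and a count of escapes from those pairs [Kearns and Singh, 2002; Kolter and Ng, 2009; Araya-López et al., 2012]. We keep that outline.

Several other ideas that we use also have precedents.

- Ménard et al. [2021] interpret a $1/n$ bonus as a confidence radius in relative entropy.
- Lee and Oh [2025] show that such a bonus gives optimism up to a small additive loss.
- O'Donoghue [2021] derives such a bonus from a convex utility.
- Osband et al. [2013] use frequentist confidence sets to handle general priors.

Our comparison lemma is also related to the Hellinger change-of-measure bounds of Foster et al. [2021]. We use none of these results in the proof.

### 2.3 Prior-Free Exploration Encouragement

For each pair $x$, PFEE records the estimated means at the start and after each counted trial of $x$. Let $n(x)$ be the number of records, so that initially $n(x)=1$. Let $\sigma_R^2(x)$ be the variance of the recorded rewards. Let $\sigma_P^2(x)$ be the sum over $s'$ of the variances of the recorded transition probabilities. The bonus and parameters are

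$$B(x)=\min\Big\{H,\ \beta\Big(\frac{2}{n(x)+1}+\sigma_R^2(x)+\sigma_P^2(x)\Big)\Big\},\tag{3}$$

$$\eta=\frac{\delta}{4NH},\qquad\lambda=\frac1{\eta\epsilon},\qquad\beta=2H\lambda,\qquad m=\frac{H^2\lambda}{\epsilon},\tag{4}$$

where $0<\delta<1/2$. The cap $H$ and the value of $\beta$ are those used in the original proof. That paper takes $\epsilon$ to be small and $\gamma^H$ to be negligible. We make this precise in the usual way [Kearns and Singh, 2002]:

$$0<\epsilon\le1,\qquad H\ge\max\{1,\ h\ln(h/\epsilon)\}.$$

A pair is *known* once $n(x)\ge m$. Trying a known pair changes neither the belief nor the records. Trying an unknown pair updates the belief and adds a record for that pair.

If the prior is independent across pairs, only the factor of the tried pair is updated, as in [Kolter and Ng, 2009]. For correlated priors the original does not specify the update, and we take it to be conditioning the prior on the history so far. Let $b_t$ and $n_t$ be the belief and counters at time $t$. Both rules have the following property.

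**(P)** The marginal of $b_t$ at $x$ equals that of the exact posterior at some time by which $x$ had been tried at least $n_t(x)-1$ times.

Two other readings of the stopping rule are discussed at the end of Appendix A.

## 3 Theoretical Results

This section states two lemmas, whose proofs are in Appendix A, and derives optimism and the theorem from them. It then turns to greatly misspecified priors.

The theorem is trivial if $|A|=1$ or $h\le13\epsilon$, so we exclude these cases. Put $M=N/\delta$, $L=H/h$ and $\kappa=ML^2$. Then $M\ge4|S|$ and $H\ge L\ge\ln13>5/2$, and (4) becomes

$$\beta=8\kappa h^2/\epsilon,\qquad m=4\kappa h^2H/\epsilon^2.\tag{5}$$

We treat discounting as random termination [Puterman, 1994]. Let $\Omega=S\cup\{\top,\bot\}$. The *model* of an MDP with mean rewards $R$ and transitions $P$ is

$$p(s'\mid x)=\gamma P(s'\mid x),\qquad p(\top\mid x)=\frac{R(x)}h,\qquad p(\bot\mid x)=\frac{1-R(x)}h.$$

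A policy's value is then $h$ times its probability of terminating at $\top$. We write $V_p^*$ for the optimal value in $p$, $\theta$ for the model of the environment, and $\bar p$ for the mean model of $b_t$.

We may regard the results $(r,s')$ of trying each pair as drawn in advance, in a list that is i.i.d. given the environment. For the analysis only, label each result independently by $s'$, $\top$ or $\bot$ with probabilities $\gamma$, $r/h$ and $(1-r)/h$. The labels of $x$ are then i.i.d. with law $\theta(\cdot\mid x)$. Let $\hat p_{x,n}$ be the empirical law of the first $n-1$ labels, and set

$$Z_{x,n}(p)=\exp\Big(\frac n2\,\mathrm{KL}\big(\hat p_{x,n}\,\|\,p(\cdot\mid x)\big)\Big).$$

Call $p$ *plausible* at time $t$ if $Z_{x,n_t(x)}(p)\le e^\kappa$ for every $x$ with $n_t(x)\ge3$.

**Lemma 1.** *Let the environment be drawn from a distribution $\nu\le e^{M/2}b_0$. With probability at least $1-\delta$, at every time $t$ both $\theta$ and $\bar p$ are plausible, and $b_t$ gives the implausible models mass at most $\epsilon/h$.*

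For a stationary policy $\pi$ and a function $f$ on $\Omega$, write $pf(s)=\sum_{o\in\Omega}p(o\mid s,\pi(s))f(o)$ and $n(s)=n_t(s,\pi(s))$.

**Lemma 2.** *Let $p,q$ be plausible, $K\subseteq S$ and $0<\alpha<1$. Let $u:\Omega\to[0,1]$ and $w:\Omega\to\mathbb R$ satisfy $w\ge u$ outside $K$, and on $K$ let*

$$u=pu,\qquad w\ge\min\Big\{1,\ qw+\frac{4\kappa}{\alpha n}\Big\}.$$

*Then $w\ge(1-\alpha)u$ everywhere.*

The first use of Lemma 2 gives optimism.

**Lemma 3.** *If $p$ and $\bar p$ are plausible, then $V_p^*\le\tilde V+\epsilon$.*

*Proof.* Let $\pi$ be optimal for $p$, and take $K=S$, $q=\bar p$ and $\alpha=\epsilon/h$. Let $u=V_p^*/h$ and $w=\tilde V/h$, both extended by $1$ at $\top$ and $0$ at $\bot$. On $S$ we have $u=pu$, and (2) gives $w\ge\bar pw+B/h$ with $\bar pw\ge0$. By (3) and (5),

$$\frac Bh\ge\min\Big\{1,\frac{\beta}{hn}\Big\}\ge\min\Big\{1,\frac{4\kappa}{\alpha n}\Big\}.$$

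Lemma 2 yields $\tilde V\ge(1-\epsilon/h)V_p^*\ge V_p^*-\epsilon$. □

We now recall the hypothesis of [Kawaguchi and Sato, 2013] and prove their theorem.

**Definition 1.** *The prior is **non-misleading** in a run if $\sigma_R^2(x)\le1/m$ and $\sigma_P^2(x)\le1/m$ for every pair $x$ that becomes known.*

**Theorem 1.** *Let $b_0$ be any prior. Let the environment be drawn from $b_0$, or more generally from any distribution $\nu\le e^{N/(2\delta)}b_0$. Outside an event of probability at most $2\delta$, every run of PFEE in which the prior is non-misleading satisfies*

$$V^{\mathcal A}(b_t,s_t)\ge V^*(b_t,s_t)-13\epsilon$$

*at all but*

$$\frac{8Nmh^2H}{\epsilon}\ln\frac2\delta=O\Big(\frac{|S||A|H^5\lambda}{\epsilon^2}\ln\frac1\delta\Big)$$

*time steps.*

*Proof.* Assume the conclusion of Lemma 1 and that the prior is non-misleading. Fix $t$, let $\pi$ be the greedy policy, and let $K$ be the set of states $s$ for which $(s,\pi(s))$ is known.

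Run $\pi$ in a model $p$ until it is first outside $K$. Let $W_p$ be $h$ times the probability that it is then at $\top$, and let $\xi_p$ be the probability that it is then in $S\setminus K$. Thus $W_p$ is the value collected before the first unknown pair, and $\xi_p$ is the escape probability.

On known pairs, $B\le4\beta/m=8\epsilon/H$. Also $\tilde V\le h(1+H)\le1.4\,hH$ everywhere. Since $8/L\le3.2$, unrolling (2) until the exit from $K$ gives

$$\tilde V\le W_{\bar p}+3.2\,\epsilon+1.4\,hH\,\xi_{\bar p}.\tag{6}$$

Next we change the model. Let $u_p$ stand for either $W_p/h$ or $\xi_p$, and let $q$ be plausible. The function $w=u_q+\frac{\epsilon^2}{\alpha hH}\mathbf 1_S$ satisfies

$$w-qw=\frac{\epsilon^2}{\alpha h^2H}=\frac{4\kappa}{\alpha m}\ge\frac{4\kappa}{\alpha n}\quad\text{on }K,$$

and $w\ge u_q=u_{\bar p}$ outside $K$. Lemma 2 therefore gives $(1-\alpha)u_{\bar p}\le u_q+\epsilon^2/(\alpha hH)$. We use this with $\alpha=\epsilon/h$ and with $\alpha=1/2$. For every plausible $p$,

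$$W_{\bar p}\le W_p+1.4\,\epsilon,\qquad\xi_{\bar p}\le2\xi_\theta+\frac{4\epsilon^2}{hH}.\tag{7}$$

Lemma 3, (6), (7) and $\epsilon\le1$ show that every plausible $p$ satisfies

$$V_p^*-W_p\le11.2\,\epsilon+2.8\,hH\,\xi_\theta.$$

For the other models, which have mass at most $\epsilon/h$, the left side is at most $h$.

No policy earns more than $V_p^*$ in $p$, so $V^*(b_t,\cdot)\le\int V_p^*\,db_t$. PFEE follows $\pi$ until it tries an unknown pair, so $V^{\mathcal A}(b_t,\cdot)\ge\int W_p\,db_t$. Writing $\xi_t=\xi_\theta(s_t)$, we obtain

$$V^*(b_t,s_t)-V^{\mathcal A}(b_t,s_t)\le12.2\,\epsilon+2.8\,hH\,\xi_t.\tag{8}$$

Hence $\xi_t>\epsilon/(4hH)$ at every step where the claimed inequality fails.

It remains to bound $X=\sum_t\xi_t$. For this we condition on the environment alone. Let $\tau_t\ge t$ be the first time at which an unknown pair is tried, and let $\mathcal F_t$ be the history up to $s_t$. Then $\xi_t=\mathbb E[\gamma^{\tau_t-t}\mid\mathcal F_t]$, where $\gamma^\infty=0$.

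There are at most $Nm$ trials of unknown pairs, and each contributes at most $h$ to $\sum_t\gamma^{\tau_t-t}$. So, with $Q=Nmh$,

$$\mathbb E\Big[\sum_{j\ge t}\xi_j\Bigm|\mathcal F_t\Big]\le Q\quad\text{for all }t.$$

As in [Khas'minskii, 1959], we apply this repeatedly to the last index to get

$$\mathbb EX^k\le k!\;\mathbb E\sum_{t_1\le\dots\le t_k}\xi_{t_1}\cdots\xi_{t_k}\le k!\,Q^k.$$

Thus $\mathbb Ee^{X/(2Q)}\le2$, and $X\le2Q\ln(2/\delta)$ with probability at least $1-\delta$. At most $4hHX/\epsilon$ steps fail, and a union bound with Lemma 1 completes the proof. □

The original theorem asserts only polynomial time, but its proof displays a count with $H^4$ in place of $H^5$. That count divides $Nm$ by the probability of an escape within $H$ steps, so it counts blocks of $H$ steps. Measured in time steps, its order is no smaller than ours.

Finally, we show that Definition 1 cannot replace the assumption on the environment. Ma and Lee [2025] give a related failure example for another algorithm.

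**Proposition 1.** *There are a fixed environment and a prior, non-misleading in every run, for which the inequality of Theorem 1 fails at all but finitely many steps.*

*Proof.* Take $\gamma=2/3$ and $\epsilon=1/10$, so that $h=3$ and $H>10$. The prior is a point mass on the following MDP.

- At the initial state $s$, the action *stay* pays $1$ and remains at $s$.
- At $s$, the action *go* pays $0$ and leads to $s$ or $s'$ with equal probability.
- The state $s'$ is absorbing and pays $0$.

The environment is the same, except that *go* never leaves $s$. The belief never changes, so all variances vanish.

Since $s'$ is never visited, its bonus remains $H$ and $\tilde V(s')=3H$. The internal value of *go* is therefore at least $H>10$. If *stay* were both known and greedy, we would have $\tilde V(s)\le3(1+8\epsilon/H)<6$, a contradiction. So *stay* is played only finitely often. After its last play, the agent chooses *go* for as long as it remains at $s$. From then on $V^{\mathcal A}=0$, while $V^*=3$. □

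The original argument uses one escape probability both under the belief and in the environment. In this example the former stays positive while the latter is eventually zero. The second inequality in (7) supplies the missing link.

## 4 Conclusion

We proved the near Bayes-optimality of PFEE with its original parameters, for environments drawn from the prior or from a distribution of bounded density with respect to it. We also showed that some such assumption is needed. The count term of the bonus is enough for optimism, and the same comparison inequality controls both the value on known pairs and the escape probability. The non-misleading hypothesis serves only to keep the variance terms small on known pairs.

## A Technical Proofs

This appendix proves Lemmas 1 and 2. We use one published bound on i.i.d. samples [Agrawal, 2020, Theorem I.3]. If $\hat p$ is the empirical law of $j$ independent draws from a law $p$ on $k$ points, then

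$$\mathbb E\,e^{c\,\mathrm{KL}(\hat p\|p)}\le(1-c/j)^{-(k-1)}\qquad(0\le c<j).\tag{A1}$$

*Proof (of Lemma 1).* It suffices to bound the failure probability by $\delta e^{-M/2}$ when $\nu=b_0$. Put

$$Z=\sum_x\sum_{n=3}^{\lceil m\rceil}Z_{x,n}(\theta),\qquad z=\frac{\epsilon e^\kappa}{Nh}.$$

Since $n/2\le\frac34(n-1)$ for $n\ge3$, (A1) gives $\mathbb EZ\le Nm\,4^{|S|+1}$.

Let $\mathcal G_j$ consist of the history up to time $j$ and the labels of its results. The labels do not alter the posterior. Apply Doob's maximal inequality to the martingale $\mathbb E[Z\mid\mathcal G_j]$ with $Z$ appended as its last term. All these terms are at most $z$, except with probability at most

$$\frac{\mathbb EZ}{z}\le\delta\,(2ML)^3\cdot\frac{h^4}{\epsilon^3}\cdot4^{|S|}\,e^{-\kappa}\le\delta\,e^{ML}\,e^{ML}\,e^{M/2}\,e^{-\kappa}\le\delta e^{-M/2}.$$

The first step uses (5) and $N^2\le\delta M^2/2$. The second uses $ML\ge10$, $h^4/\epsilon^3\le e^{4L}$ and $M\ge4|S|$. The third uses $\kappa\ge\frac52ML\ge2ML+M$.

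Suppose that all the terms are at most $z$, and let $n=n_t(x)\ge3$. Then $Z_{x,n}(\theta)\le z\le e^\kappa$, so $\theta$ is plausible. At the time $j$ given by (P), $\hat p_{x,n}$ is already determined, so

$$\int Z_{x,n}(p)\,b_t(dp)=\mathbb E[Z_{x,n}(\theta)\mid\mathcal G_j]\le z.\tag{A2}$$

The function $Z_{x,n}$ is convex, so $\bar p$ is plausible by Jensen's inequality. Markov's inequality gives $b_t(Z_{x,n}>e^\kappa)\le\epsilon/(Nh)$. Summing over $x$ proves the last claim. □

*Proof (of Lemma 2).* Put $g=1-\alpha u\ge1-\alpha$ and fix a state in $K$. If its counter $n$ is at least $3$, let $\hat p$ be the corresponding empirical law. Jensen's inequality gives the Donsker–Varadhan bounds

$$\ln pg\ge\hat p\ln g-\mathrm{KL}(\hat p\|p),\qquad\ln q(1/g)\ge-\hat p\ln g-\mathrm{KL}(\hat p\|q).$$

Each divergence is at most $2\kappa/n$. Adding the bounds and using $e^{-y}\ge1-y$, we get

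$$pg\cdot q(1/g)\ge1-4\kappa/n.$$

This also holds for $n\le2$, when the right side is negative. Since $pg=g$ on $K$, it follows that

$$q(1/g)\ge\frac1g-\frac{4\kappa}{(1-\alpha)n}\quad\text{on }K.$$

Hence the function

$$v=\frac{1-\alpha}{\alpha}\Big(\frac1g-1\Big)=\frac{(1-\alpha)u}{1-\alpha u}$$

satisfies $v\le qv+4\kappa/(\alpha n)$ on $K$. It also satisfies $(1-\alpha)u\le v\le u$ everywhere.

Suppose that $\Delta=\max(v-w)$ is positive. Outside $K$ we have $v\le u\le w$, so the maximum is attained at some $s\in K$. There $w(s)<v(s)\le1$, which forces $w(s)\ge qw(s)+4\kappa/(\alpha n)$. Since $q$ gives $S$ mass $\gamma$,

$$\Delta\le q(v-w)(s)\le\gamma\Delta,$$

a contradiction. Thus $w\ge v\ge(1-\alpha)u$. □

The following remarks concern other readings of the stopping rule and are not needed for Theorem 1.

*Remark 1.* Theorem 1 also holds if updates at known pairs are suppressed inside the recursion (1). In that case $V^{\mathcal A}\ge W_{\bar p}$ directly.

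To bound $V^*$, consider $\sum_x\int Z_{x,n_t(x)}\,db$, summed over pairs with $n_t(x)\ge3$. As $b$ evolves in the recursion, this is a nonnegative martingale, and by (A2) it starts at no more than $Nz$. Except with probability $\epsilon/h$ it never exceeds $e^\kappa$, so every mean model encountered is plausible at time $t$. Regard the plausible laws at each pair as a compact set of extra actions. An optimal stationary choice of them is a plausible $p$ with $V^*\le V_p^*+\epsilon$. Lemma 3, (6) and (7) then give (8).

*Remark 2.* With a correlated prior, one could instead discard the results of known pairs permanently. Then (P) can fail, but $b_t$ is always one of the $\lceil m\rceil^N$ posteriors given fixed initial segments of the lists. Markov's inequality and a union bound replace Doob's inequality in Lemma 1, at the cost of a factor of at most $(m+2)^N$. This proves Theorem 1 for that variant when $\nu=b_0$ and $2\delta\ln(m+2)\le1$. We do not claim it for that variant with larger $\delta$.
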